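# Annealed-Prox: An Oracle-Efficient Algorithm with Optimal Stability for Non-Convex Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex adversarial losses, smoothing by the Moreau envelope gives training loss $1/s$ and uniform stability $O(s/n)$ on $n$ samples. For non-convex models with $d$ parameters, the optimal stability is $\tilde\Theta(ds/n)$, but the known way to attain it samples from a Gibbs distribution over exponentially many hypotheses. Can a training routine do the job instead? We show that it can. Our algorithm, Annealed-Prox, solves polynomially many proximal subproblems and attains training loss $1/s$ with uniform stability $\tilde O(ds/n)$ for every bounded Lipschitz loss. Neither convexity nor smoothness is assumed. Applied to predictions, it gives oracle-efficient algorithms with stability $\tilde O(ds/n)$ for VC dimension $d$, and $\tilde O(C^2s/n)$ for adversarial Rademacher complexity $C/\sqrt n$. All three bounds are optimal up to logarithms. They follow from one general result: polynomially many proximal calls reproduce the accuracy and stability of the exponential mechanism, up to logarithms.

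## 1 Introduction

Adversarially trained networks overfit [3], and uniform stability has been used to explain why [4, 5]. Xiao, Zhang, Luo and Ozdaglar [1] asked whether a better algorithm can attain the best possible trade-off between training loss and stability. Their algorithm, Smoothed-SGDmax, repeatedly solves

$$\min_{w\in W}\ R_S(w)+\frac p2\|w-u\|^2 \tag{1.1}$$

and moves $u$ toward the solution. Here $R_S$ is the empirical adversarial risk. For convex losses, it has training loss $1/s$ and uniform stability $O(s/n)$.

The models that motivate the question are not convex. The weakly convex extension in [2] needs step sizes of order $1/t$ and does not guarantee a small training loss. Such a guarantee requires global optimization, so we grant the algorithm an *oracle* that approximately solves (1.1). This does not settle the matter, because a global minimizer can jump when one example changes.

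The known remedies are either inefficient or suboptimal. The exponential mechanism [9, 10] has the optimal trade-off, but it needs a Gibbs sampler, which a minimizer does not provide. Subsampling [8] and objective perturbation [11, 13] need only a minimizer, but they lose polynomial factors. This leads to our question:

*Do polynomially many calls to a training routine suffice for the optimal trade-off without convexity?*

We prove that they do. Table 1 compares our bounds with the best that we know of.

**Table 1:** Uniform stability at training loss $1/s$. Logarithms and the dependence on Lipschitz constants and diameters are omitted. In our bounds that dependence is logarithmic.

| Model class | Algorithm | Stability | Polynomially many oracle calls |
|---|---|---|---|
| Convex | Smoothed-SGDmax [1] | $s/n$ | ✓ |
| $d$ parameters | Perturbed leader, from [11] | $d^3s/n$ | ✓ |
| $d$ parameters or VC dimension $d$ | Subsampling [8] | $ds^2/n$ | ✓ |
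| | Exponential mechanism [9, 10] | $ds/n$ | ✗ |
| | **Thms. 3.1, 3.2** | $ds/n$ (optimal) | ✓ |
| Rademacher complexity $C/\sqrt n$ | Subsampling [8] | $C^2s^2/n$ | ✓ |
| | **Thm. 3.3** | $C^2s/n$ (optimal) | ✓ |

Proofs are in Appendix A and earlier work is discussed in Appendix B. Appendix C has the definitions and Appendix D the lower bound.

## 2 Proposed Algorithm: Annealed-Prox

Let $W\subset\mathbb R^k$ be compact, with diameter at most $D$ and a known point $w_0$. It may be finite. Let $q:W\to[0,1]$ be continuous, and write

$$M_p(u)=\min_{w\in W}\ q(w)+\frac p2\|w-u\|^2 .$$

A *proximal oracle* with accuracy $\eta$ takes $(u,p)$ and returns a point of $W$ whose value is within $\eta$ of this minimum. A linear term can be added to the objective by shifting $u$.

### 2.1 Convexified Surrogate Loss

For a continuous $Q:W\to\mathbb R$, let $\bar Q$ be its lower convex envelope on $\operatorname{conv}W$. Define

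$$\operatorname{prox}^Q_\beta(v)=\arg\min_x\ \bar Q(x)+\frac\beta2\|x-v\|^2,\qquad m^Q_{\beta,\nu}(v)=\mathbb E_\zeta\operatorname{prox}^Q_\beta(v+\nu\zeta).$$

Throughout, $\zeta,\xi,\omega$ denote independent standard Gaussian vectors in $\mathbb R^k$.

**Lemma 2.1.**

1. *If $|Q-Q'|\le b$ on $W$, then $\|m^Q_{\beta,\nu}(v)-m^{Q'}_{\beta,\nu}(v)\|\le b/(\beta\nu)$ for all $v$.*
2. *If $w^*$ minimizes $Q$, then for all $x,y\in\mathbb R^k$,*
$$\|\operatorname{prox}^Q_\beta(x+y)-w^*\|^2\le\|x-w^*\|^2+\frac2\beta\,\Gamma_Q(\beta y),$$
*where $\Gamma_Q(a)=\max_{w\in W}\,[\langle a,w-w^*\rangle-Q(w)+Q(w^*)]$.*

Part 1 gives stability. The difficulty is that the convexified step can return a mixture of distant minimizers, which need not be a good parameter. By part 2, the step stays near one true minimizer if $\Gamma_Q$ is small. The next lemma shows that a random tilt ensures this for every $q$: noise of size $\sigma$ then gains only $O(\sigma^2)$, as it would on a strongly convex function.

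**Lemma 2.2.** *Let $H\ge\min\{k,\log|W|\}$. Fix $u\in\mathbb R^k$ and $p,\theta>0$, and put $G=M_p(u)-\min q$. Let $w^*$ minimize*

$$Q(w)=q(w)+\frac p2\|w-u\|^2-\sqrt{\theta p}\,\langle\omega,w-u\rangle. \tag{2.1}$$

*Then, for all $\sigma\ge0$,*

$$\mathbb E\,q(w^*)-\min q\le G+\theta H,\qquad \mathbb E_{\omega,\zeta}\,\Gamma_Q(\sigma\zeta)\le\frac{\sigma^2(G+4\theta H)}{2\theta p}.$$

### 2.2 Exact Approach

The inputs are $s,H\ge1$, a target strength $P>0$, and $\delta\in(0,1)$. Let $N\ge4$ be the least integer with $2^N\ge N\max\{k,\,1/\delta,\,8sD^2P\}$. Set

$$\theta=\frac1{16sNH},\qquad \lambda=\frac{\theta}{2N^2},\qquad p_i=\frac{2^i}{8sD^2},\qquad \nu_t=D\,2^{N-2t},\qquad \beta_t=\frac\lambda{\nu_t^2}.$$

**Algorithm 1** Annealed-Prox

1. Set $u_0=w_0$.
2. For $i=0,\dots,N-1$:
   - Draw $\omega_i$ and define $Q$ by (2.1) with $(u,p,\omega)=(u_i,p_i,\omega_i)$.
   - Let $m_0$ minimize $Q$, and draw $v_0\sim\mathcal N(m_0,\nu_0^2I)$.
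   - For $t=0,\dots,N-1$, set $m_{t+1}=m^Q_{\beta_t,\nu_t}(v_t)$ and draw $v_{t+1}\sim\mathcal N(m_{t+1},\nu_{t+1}^2I)$.
   - Set $u_{i+1}=v_N$.
3. Return $u_N$.

The inner loop first hides the unstable minimizer under very large noise. It then removes the noise in $N$ stable steps. The outer loop doubles the proximal strength, which forces $u$ toward a good point of $W$.

**Theorem 2.1 (Training loss and stability).**

1. *If $H\ge\min\{k,\log|W|\}$, then $\mathbb E\,M_P(u_N)-\min q\le1/s$.*
2. *For any input $H$, if $|q-q'|\le b$ on $W$, then the outputs on $q$ and $q'$ have total variation distance at most $64N^4Hsb+\delta$.*

### 2.3 The Inexact Approach

Algorithm 1 uses convex envelopes and Gaussian expectations. Both can be approximated with the oracle.

**Theorem 2.2 (Oracle complexity).** *Algorithm 1 can be simulated to total variation error $\delta$ with $\operatorname{poly}(k,s,D^2P,1/\delta)$ calls to a proximal oracle of accuracy $1/\operatorname{poly}(k,s,H,D^2P,1/\delta)$. The remaining work is polynomially many arithmetic operations and Gaussian draws.*

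For finite sets we obtain a substitute for the exponential mechanism.

**Corollary 2.3 (Stable selection).** *Let $W\subset\mathbb Z^k$ be finite, and take $P=8$. With $\operatorname{poly}(k,s,D,1/\delta)$ oracle calls one can select $\hat w\in W$ such that:*

1. *if $H\ge\log|W|$, then $\mathbb E\,q(\hat w)-\min q\le1/s+\delta$;*
2. *for any input $H$, changing $q$ by at most $b$ changes the law of $\hat w$ by at most $64N^4Hsb+3\delta$ in total variation.*

The ambient dimension $k$ enters the stability bound only through the logarithm $N$. If $W\subset\{0,1\}^k$, then $\|w-u\|^2$ is affine in $w$, so the oracle only has to minimize $q$ plus a linear function.

## 3 Optimal Stability in Adversarial Training

Let $n\ge2$ and $s\ge1$. The notation $\tilde O$ hides powers of logarithms of the parameters in the statement.

**Theorem 3.1 (Non-convex parametric models).** *Let $W\subset\mathbb R^d$ be convex and compact, with diameter $D$. Let $h(\cdot\,;z):W\to[0,1]$ be $L$-Lipschitz for all $z$. There is an algorithm with output in $W$, training loss $1/s$, and uniform stability*

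$$O\!\left(\frac{ds}{n}\,\log^4\big(dsn(2+LD)\big)\right).$$

*It solves (1.1) to inverse-polynomial accuracy $\operatorname{poly}(d,s,n,LD)$ times and projects onto $W$ once.*

Maximizing over perturbations preserves boundedness and the Lipschitz constant. Thus the theorem covers every attack on a standard loss with these two properties. Taking $s=\sqrt{n/d}$ gives excess risk $\tilde O(\sqrt{d/n})$.

The next result makes the algorithm of Dagan and Feldman [10] oracle-efficient. A *weighted ERM oracle* minimizes $\sum_i a_ih(w;z_i)$ for given examples and real weights. For binary classification without an attack, a negative weight is a flipped label.

**Theorem 3.2 (Zero-one losses).** *Suppose that the functions $z\mapsto h(w;z)$ are $\{0,1\}$-valued and form a class of VC dimension at most $d\ge1$. There is an algorithm with output in the class, training loss $1/s$, and uniform stability $\tilde O(ds/n)$. It makes $\operatorname{poly}(d,s,n)$ weighted ERM calls.*

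Finally, we remove the dimension. Let $\mathcal F\subset[-1,1]^X$, and let $U(x)\ne\emptyset$ be the set of allowed perturbations of $x$. Let

$$h(f;(x,y))=\sup_{x'\in U(x)}\ell(f(x'),y),$$

where $\ell(\cdot,y)$ is convex and 1-Lipschitz. Put $\bar f(x)=(\inf_{U(x)}f,\ \sup_{U(x)}f)$. As in [15], the *adversarial Rademacher complexity* on $m$ points is that of the class

$$\{(x,\tau)\mapsto\inf\nolimits_{x'\in U(x)}\tau f(x'):\ f\in\mathcal F\},\qquad \tau=\pm1.$$

We take the worst case over the points. A *training oracle* minimizes $\sum_i\phi_i(\bar f(x_i))$ over $\mathcal F$ to inverse-polynomial accuracy, for given per-example costs $\phi_i$. These costs need not be convex or monotone. We assume that $f$ and $\bar f$ can be evaluated for each returned model.

**Theorem 3.3 (Dimension-free bound).** *Suppose that the adversarial Rademacher complexity on $m$ points is at most $C/\sqrt m$ for all $m$, where $C\ge1$. There is an algorithm with training loss $1/s$ relative to $\mathcal F$ and uniform stability $\tilde O(C^2s/n)$. It makes $\operatorname{poly}(C,s,n)$ training calls. Its output combines $O(\log^2(Csn))$ members of $\mathcal F$ by pointwise clipping.*

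The same analysis also matches the exponential mechanism under differential privacy.

**Corollary 3.4.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. In the setting of Thm. 3.1, there is an $(\varepsilon,\delta)$-differentially private algorithm with training loss $\tilde O(d/(\varepsilon n))$ and $\operatorname{poly}(d,n,LD,1/\delta)$ oracle calls.*

## 4 Conclusion

The proximal subproblem behind Smoothed-SGDmax suffices for optimal uniform stability on non-convex losses, up to logarithms. Our results are reductions. They assume that the oracle meets its global accuracy, and their polynomials are too large for direct use. The optimality claims concern uniform stability, of which a small generalization gap is one consequence. Whether polylogarithmically many oracle calls suffice remains open.

## A Proof of Theorems

### A.1 Proof of Lemma 2.1

1\. The Moreau envelope $v\mapsto\min_x\bar Q(x)+\frac\beta2\|x-v\|^2$ has gradient $\beta(v-\operatorname{prox}^Q_\beta(v))$. Let $\varphi$ be this envelope minus the one for $Q'$. Since $|\bar Q-\bar Q'|\le b$, we have $|\varphi|\le b$. Gaussian integration by parts gives

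$$\beta\big(m^{Q'}_{\beta,\nu}(v)-m^Q_{\beta,\nu}(v)\big)=\mathbb E\,\nabla\varphi(v+\nu\zeta)=\nu^{-1}\,\mathbb E[\varphi(v+\nu\zeta)\,\zeta].$$

The inner product of the right side with any unit vector is at most $b/\nu$.

2\. Let $x^+=\operatorname{prox}^Q_\beta(x+y)$. Then $\beta(x+y-x^+)\in\partial\bar Q(x^+)$, and $\bar Q(w^*)=Q(w^*)$. Hence

$$\beta\langle x^+-x,\,x^+-w^*\rangle\le\langle\beta y,\,x^+-w^*\rangle-\bar Q(x^+)+Q(w^*)\le\Gamma_Q(\beta y).$$

The last step holds because $(x^+,\bar Q(x^+))$ is a convex combination of points $(w,Q(w))$. The left side is at least $\frac\beta2(\|x^+-w^*\|^2-\|x-w^*\|^2)$. □

### A.2 Proof of Lemma 2.2

We first show that, for $a>0$,

$$\mathbb E\max_{w\in W}\Big[a\langle\omega,w-u\rangle-\frac p2\|w-u\|^2\Big]\le\frac{a^2H}{p}. \tag{A.1}$$

Maximizing over all of $\mathbb R^k$ gives the bound $a^2k/(2p)$. If $W$ is finite, let $Y_w$ denote the bracket. Then $\mathbb E\exp(pY_w/a^2)=1$ for each $w$, so Jensen's inequality gives the bound $a^2\log|W|/p$. This proves (A.1).

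Let $w^\circ$ attain $M_p(u)$. Then $\mathbb E\,Q(w^*)\le\mathbb E\,Q(w^\circ)=M_p(u)$. By (A.1) with $a=\sqrt{\theta p}$, we have $\mathbb E[q(w^*)-Q(w^*)]\le\theta H$. This proves the first claim.

For the second claim, put $A=\sqrt{\theta p}$ and

$$\Psi(a)=\mathbb E\max_{w\in W}\Big[a\langle\omega,w-u\rangle-q(w)-\frac p2\|w-u\|^2\Big].$$

The function $\Psi$ is convex. Choosing $w=w^\circ$, and using (A.1), we get

$$-M_p(u)\le\Psi(a)\le-\min q+a^2H/p. \tag{A.2}$$

The vector $\zeta$ is independent of $w^*$, so $\mathbb E\langle\zeta,w^*-u\rangle=0$. Also $A\omega+\sigma\zeta$ has the law of $a\omega$ with $a=\sqrt{A^2+\sigma^2}$. Therefore

$$\mathbb E\,\Gamma_Q(\sigma\zeta)=\Psi(a)-\Psi(A).$$

If $\sigma^2\le3A^2$, then $A\le a\le2A$. Convexity and (A.2) give

$$\Psi(a)-\Psi(A)\le\frac{a-A}{A}\,(G+4\theta H)\le\frac{\sigma^2}{2A^2}(G+4\theta H).$$

If $\sigma^2>3A^2$, then (A.2) gives

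$$\Psi(a)-\Psi(A)\le G+\theta H\Big(1+\frac{\sigma^2}{A^2}\Big)\le\frac{\sigma^2}{3A^2}(G+4\theta H).\qquad\square$$

### A.3 Proof of Thm. 2.1

**Training loss.** Let $G_i=M_{p_i}(u_i)-\min q$. Fix a phase $i$, condition on $u_i$, and write $w^*=m_0$ and $v_t=m_t+\nu_t\xi_t$. Then

$$m_{t+1}=\mathbb E_\zeta\operatorname{prox}^Q_{\beta_t}\big(m_t+\nu_t(\xi_t+\zeta)\big).$$

The vector $\beta_t\nu_t(\xi_t+\zeta)$ is independent of $\omega_i$ and has covariance $2\beta_t^2\nu_t^2I$. Jensen's inequality, Lemma 2.1(2) and Lemma 2.2 give

$$\mathbb E\|m_{t+1}-w^*\|^2\le\mathbb E\|m_t-w^*\|^2+\frac{2\beta_t\nu_t^2(G_i+4\theta H)}{\theta p_i}.$$

The increment does not depend on $t$, because $\beta_t\nu_t^2=\lambda=\theta/(2N^2)$. Summing over $t$,

$$\mathbb E\|u_{i+1}-w^*\|^2\le\frac{G_i+4\theta H}{Np_i}+k\nu_N^2.$$

Since $p_{i+1}=2p_i$, we have $M_{p_{i+1}}(u_{i+1})\le q(w^*)+p_i\|u_{i+1}-w^*\|^2$. Since $2^N\ge Nk$, we also have

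$$p_ik\nu_N^2\le\frac{k2^{-N}}{16s}\le\theta H.$$

The first claim of Lemma 2.2 and $N\ge4$ now yield

$$\mathbb E[G_{i+1}\mid u_i]\le\Big(1+\frac1N\Big)G_i+3\theta H.$$

Initially $G_0\le p_0D^2/2=1/(16s)$. Therefore

$$\mathbb E\,G_N\le e\,(G_0+3N\theta H)\le\frac e{4s}<\frac1s.$$

Finally, $p_N\ge P$, so $M_P\le M_{p_N}$.

**Stability.** Compare the laws of the whole transcript, consisting of every $\omega_i$ and every $v_t$. Given the same past, the two functions $Q,Q'$ differ by at most $b$. There are three kinds of draws.

- Each $\omega_i$ has the same law in both runs.
- The two means of $v_0$ differ by at most $D$. This contributes relative entropy at most $4^{-N}/2$.
- By Lemma 2.1(1), the two means of $v_{t+1}$ differ by at most $b/(\beta_t\nu_t)=4b\nu_{t+1}/\lambda$. This contributes at most $8b^2/\lambda^2$.

By the chain rule, the total relative entropy is at most

$$\rho=\frac{N4^{-N}}2+\frac{8N^2b^2}{\lambda^2}. \tag{A.3}$$

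Pinsker's inequality bounds the total variation distance by $\sqrt{\rho/2}\le\delta+2Nb/\lambda$. Substituting $1/\lambda=32sHN^3$ completes the proof. □

### A.4 Proof of Thm. 2.2 and Corollary 2.3

Two Gaussians with covariance $\nu^2I$ and means $m,m'$ have total variation distance at most $\|m-m'\|/(2\nu)$. We make two changes to Algorithm 1.

First, replace $m_0$ by $w_0$ in each phase. The total error is at most $ND/(2\nu_0)\le\delta/2$.

Second, put $a=\delta\nu_N/(2N^2)$ and $K=\lceil D^2/a^2\rceil$. Replace $m_{t+1}$ by the average of $K$ independent evaluations of $\operatorname{prox}^Q_{\beta_t}(v_t+\nu_t\zeta)$, each computed to distance $a$. The exact evaluations lie in a set of diameter at most $D$. So the expected error of the average is at most $D/\sqrt K+a\le2a$. Over the $N^2$ steps, the total variation error is at most $N^2a/\nu_N=\delta/2$.

To evaluate $\operatorname{prox}^Q_\beta(v)$, apply the Frank–Wolfe method [18] to

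$$\int Q\,d\mu+\frac\beta2\Big\|\int w\,d\mu-v\Big\|^2$$

over probability measures $\mu$ on $W$. If the current mean is $x$, a step minimizes $Q(w)+\beta\langle x-v,w\rangle$ over $W$. This is one proximal call for $q$. With step size $\alpha_j=2/(j+2)$, the suboptimality satisfies

$$\epsilon_{j+1}\le(1-\alpha_j)\epsilon_j+\alpha_j\eta+\alpha_j^2\beta D^2/2.$$

By induction, $\epsilon_j\le\eta+2\beta D^2/(j+2)$ for $j\ge1$. Take $j=8K$ and $\eta\le\beta_0a^2/4$. Since $\beta\ge\beta_0$, we get $\epsilon_j\le\beta a^2/2$. Strong convexity then puts the mean within $a$ of $\operatorname{prox}^Q_\beta(v)$.

There are $8N^2K^2$ calls in all, with $K=\lceil4N^44^N/\delta^2\rceil$. The required accuracy is $\lambda\delta^216^{-N}/(16N^4)$. The minimality of $N$ gives the stated polynomial bounds. This proves Thm. 2.2.

For the corollary, round the simulated output $u$ coordinatewise. Return the rounded point if it lies in $W$, and return $w_0$ otherwise. Membership is decided by one oracle call centered at the rounded point, with $p=4$ and $\eta<1$. The resulting map $u\mapsto\hat w$ does not depend on $q$, which proves part 2.

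If $M_8(u)-\min q<1$, the point attaining $M_8(u)$ is at distance less than $1/2$ from $u$, so it equals $\hat w$. Hence in all cases

$$q(\hat w)-\min q\le\min\{1,\ M_8(u)-\min q\}.$$

Part 1 follows from Thms. 2.1 and 2.2. □

### A.5 Proof of Thm. 3.1 and Corollary 3.4

Run the simulated algorithm with $q=R_S$, $H=d$, $P=2L^2s$, $\delta=1/(4sn)$, and $2s$ in place of $s$. Let $\hat w$ be the projection of its output $u$ onto $W$. For each $w\in W$,

$$R_S(\hat w)\le R_S(w)+L\|w-u\|\le R_S(w)+\frac P2\|w-u\|^2+\frac{L^2}{2P}.$$

So the training loss is at most $1/(2s)+1/(4s)+\delta\le1/s$. Neighboring samples give $b=1/n$. The two output laws are therefore within $128N^4ds/n+3\delta$ in total variation. This proves Thm. 3.1.

For privacy, the proof of (A.3) exhibits the exact algorithm as an adaptive composition of Gaussian mechanisms. By [17], it is $\rho$-zero-concentrated differentially private, and hence $(\rho+2\sqrt{\rho\log(2/\delta)},\ \delta/2)$-differentially private.

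Use the simulation parameter $\delta_0=\varepsilon\delta/(8sn)$. Then $\rho\le\delta_0^2/2+O(N^8d^2s^2/n^2)$. This is at most $\varepsilon^2/(16\log(2/\delta))$ for some $s=\tilde\Omega(\varepsilon n/d)$ with $s\le n$. If this $s$ is below 1, return $w_0$ instead. Simulation adds at most $(1+e^\varepsilon)\delta_0\le\delta/2$ to the second privacy parameter. □

### A.6 Proof of Thm. 3.2

Let $H=d\log(n+1)$ and $k=\lceil4s(2H+1)\rceil$. By the Sauer–Shelah lemma there are at most $e^H$ loss patterns on $S$.

Following [10], draw a list $S_0$ of $k$ examples from $S$ uniformly with replacement. Let $W_0\subset\{0,1\}^k$ be the set of loss patterns on $S_0$. Let $q(a)$ be the least empirical risk of a hypothesis with pattern $a$. A proximal call for $q$ is a weighted ERM call.

Apply Corollary 2.3 to $(W_0,q)$, with $2s$ in place of $s$ and $\delta=1/(4sn)$. Its base point is the pattern of a fixed hypothesis. Then obtain a hypothesis with the selected pattern by calling the oracle on $S_0$ alone, with weights $\pm1$.

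Let $\pi$ be the largest fraction of $S$ on which two hypotheses with the same pattern on $S_0$ have different losses. A union bound over pairs of patterns on $S$ gives $\Pr(\pi>t)\le e^{2H-kt}$. So $\mathbb E\,\pi\le(2H+1)/k\le1/(4s)$. The training loss is at most $1/(2s)+\delta+\mathbb E\,\pi\le1/s$.

For neighboring samples, draw the same indices. The changed index is drawn with probability at most $k/n$. Otherwise $S_0$ and $W_0$ coincide, and the scores differ by at most $1/n$. The output depends only on $S_0$ and the selected pattern. Thus the total variation distance is at most $k/n+128N^4Hs/n+3\delta=\tilde O(ds/n)$. □

### A.7 Proof of Thm. 3.3

We determine the predictions one scale at a time. At each scale, we encode a model by its few large deviations from a current guess, and choose among the codes with Corollary 2.3. Choices at finer scales are less stable, but they move the output less.

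**Clipping.** Let $\operatorname{clip}(v;c,r)$ be the median of $v$, $c-r$ and $c+r$. It is nondecreasing in $v$ and in $c$. On $\mathbb R^2$ we apply it coordinatewise and use the maximum norm $|\cdot|$.

If $c'=\operatorname{clip}(a;c,r)$, then $[c'-r,c'+r]\subset[c-2r,c+2r]$, and

$$|\operatorname{clip}(v;c',r)-\operatorname{clip}(v;c,2r)|\le2r\cdot\mathbf 1\{|v-a|>r\}. \tag{A.4}$$

The bound $2r$ follows from the inclusion. Now suppose $|v-a|\le r$. If $c'=a$, then $v$ lies in both intervals. If $a>c+r$, then the smaller interval is $[c,c+2r]$ and $v>c$, so the two clips agree. The remaining case is symmetric.

For $v=(v^-,v^+)$, put $\Lambda(v;y)=\max\{\ell(v^-,y),\ell(v^+,y)\}$. This function is 1-Lipschitz in $v$. By convexity of $\ell$, we have $h(f;z)=\Lambda(\bar f(x);y)$.

**Entropy.** Let $\operatorname{fat}_r$ be the largest number of points that a class shatters with margin $r$. We use the following bound from [16], where $c$ is an absolute constant and $0<\kappa\le1$. On any $m$ points, a $[-1,1]$-valued class splits into at most

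$$\exp\big(c\,(1+\operatorname{fat}_{\kappa/c})\log^2(4m/\kappa)\big)$$

cells of diameter at most $\kappa$ in the maximum norm.

A set shattered with margin $r$ has Rademacher complexity at least $r$. Our adversarial class therefore has $\operatorname{fat}_r\le C^2/r^2$. Set

$$J=\lceil\log_24s\rceil,\quad r_j=2^{-j},\quad T=\lceil c_1\log(Csn)\rceil,\quad \kappa_j=\frac{r_j}{4T},\quad \delta=\frac1{16JTsn},$$

$$E_j=c_2C^2\kappa_j^{-2}\log^2(8n/\kappa_j)+\log(1/\delta),\qquad T_j=\lceil\log_2(24sJr_jE_j)\rceil.$$

For a large enough constant $c_2$, the class $\mathcal F$ splits into at most $e^{E_j}$ cells, within which $\bar f$ varies by at most $\kappa_j$ at every input of $S$. These cells are used only in the analysis. For a large enough constant $c_1$, we have $T_j\le T$ for all $j\le J$.

**Algorithm.** We maintain a set $V\subset\mathcal F$, stored as a list of pointwise constraints. Start with $V=\mathcal F$, the predictor $g_0=0$, and the center $\mathbf c_0:X\to\mathbb R^2$ equal to zero. Given $\mathbf c_j$, define the surrogate loss

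$$h_j(f;z)=\Lambda\big(\operatorname{clip}(\bar f(x);\mathbf c_j(x),r_j);\,y\big).$$

In particular $h_0=h$. At level $j=1,\dots,J$, write $\kappa=\kappa_j$, $E=E_j$ and $\tau_t=4\kappa t$. Start with an auxiliary predictor $e_0=0$ and an auxiliary center $\mathbf a_0=0$. For $t=1,\dots,T_j$, do the following.

1. Draw $2^t$ inputs from $S$ uniformly with replacement. Put
$$\psi(f;x)=\operatorname{clip}\big(\mathbf a_{t-1}(x);\,\bar f(x),\,\tau_{t-1}+\kappa\big)-\mathbf a_{t-1}(x).$$
This is the soft threshold of $\bar f(x)-\mathbf a_{t-1}(x)$ at $\tau_{t-1}+\kappa$, and it is 1-Lipschitz in $\bar f(x)$. The *code* of $f$ is the list of pairs $\lfloor\psi(f;x)/\kappa\rfloor$ over the drawn inputs.
2. Let $W$ be the set of codes of members of $V$. Score a code by the infimum, over $f\in V$ with that code, of
$$\frac1{4r_j}\cdot\frac1n\sum_{i=1}^n\big[h_{j-1}(f;z_i)-\Lambda(\mathbf c_{j-1}(x_i);y_i)+2r_j\big].$$
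Each bracket lies in $[0,4r_j]$. So the score lies in $[0,1]$, and one example changes it by at most $1/n$.
3. Select a code by Corollary 2.3, with $s_j=32sJTr_j$ in place of $s$ and with $H_j=13E\log(1+2^T(6/\kappa)^2)$ in place of $H$. Restrict $V$ to the selected code.
4. Obtain $f'\in V$ by asking the oracle to minimize the number of violated constraints. Set
$$\mathbf a_t=\mathbf a_{t-1}+\psi(f';\cdot),\qquad e_t=\operatorname{clip}(e_{t-1};\,f',\,\tau_{t-1}+\kappa).$$

At the end of the level, set

$$\mathbf c_j=\operatorname{clip}(\mathbf a_{T_j};\mathbf c_{j-1},r_j),\qquad g_j=\operatorname{clip}(e_{T_j};g_{j-1},r_j).$$

Return $g_J$.

In Step 3, the base point is the code of the latest $f'$, or initially of a fixed model. A proximal call is one training call, since the score and the squared distance between codes are sums of per-example costs. The constraints defining $V$ are enforced by large penalties. The dimension and diameter of $W$ are polynomial, so the number of calls is polynomial.

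**The codes are sparse.** We claim that the following invariant holds, apart from a failure probability of $2\delta$ per round:

$$|\bar f(x_i)-\mathbf a_t(x_i)|>\tau_t\ \text{ for at most a fraction }3E/2^t\text{ of the indices }i,\text{ for every }f\in V. \tag{A.5}$$

It is trivial for $t=0$. Assume it for $t-1$.

First we bound $|W|$. Choose one member of $V$ from each cell that meets $V$. The number of draws in its exceptional set is binomial with mean at most $6E$. It exceeds $13E$ with probability at most $\exp(6(e-1)E-13E)\le e^{-2E}$. Outside that set, every model in the same cell has $\psi=0$.

Thus, with probability at least $1-e^{-E}\ge1-\delta$, every code has at most $13E$ nonzero pairs. Each pair takes at most $(6/\kappa)^2$ values. On this event $\log|W|\le H_j$, as Step 3 requires.

Next, for two cells, call an index *bad* if some model of the first and some model of the second have $\psi$-values more than $3\kappa$ apart there. At a bad index, all such pairs of models have values more than $\kappa$ apart. So drawing that index separates their codes.

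A bad set of fraction above $3E/2^t$ is missed with probability at most $e^{-3E}$. There are at most $e^{2E}$ pairs of cells. So, with probability at least $1-\delta$, any two models with the same code have $\psi$-values within $3\kappa$ outside a fraction $3E/2^t$ of the indices. Since

$$|\bar f-\mathbf a_t|\le\tau_{t-1}+\kappa+|\psi(f;\cdot)-\psi(f';\cdot)|,$$

this proves (A.5) for $t$.

**Training loss.** Track the infimum over $V$ of the average current surrogate loss. It starts at $\inf_{\mathcal F}R_S$. Until a failure occurs, it increases in two ways.

- Each selection adds a nonnegative amount with expectation at most $4r_j(1/s_j+\delta)\le1/(8sJT)+2\delta$.
- Passing from $h_{j-1}$ to $h_j$ adds at most $2r_j\cdot3E_j/2^{T_j}\le1/(4sJ)$. This follows from (A.4), (A.5) and $\tau_{T_j}\le r_j$.

Fix $x'\in U(x)$. Monotonicity of clipping gives, by induction,

$$\mathbf a_t^-(x)\le e_t(x')\le\mathbf a_t^+(x),\qquad \mathbf c_j^-(x)\le g_j(x')\le\mathbf c_j^+(x).$$

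Therefore, for every $f$,

$$h(g_J;z)\le\Lambda(\mathbf c_J(x);y)\le h_J(f;z)+r_J.$$

Some failure occurs with probability at most $2JT\delta$, and it costs at most 2. The training loss is thus at most

$$\frac1{8s}+\frac1{4s}+r_J+6JT\delta\le\frac1s.$$

**Stability.** Couple the runs on neighboring samples by drawing the same indices and maximally coupling each selection. The state is determined by the drawn inputs and selected codes. While the states agree, round $t$ of level $j$ separates them with probability at most

$$\frac{2^t}n+\frac{64N^4H_js_j}n+3\delta.$$

This uses only part 2 of Corollary 2.3, which holds even after a failure. Summing over $t$, the first separation occurs at level $j$ with probability $\tilde O(sr_jE_j/n)$.

In that case the runs share $g_{j-1}$, so their outputs differ by at most $2\sum_{i\ge j}r_i\le4r_j$ everywhere. Since $r_j^2E_j=\tilde O(C^2)$,

$$\mathbb E\|g_J-g'_J\|_\infty\le\sum_{j=1}^J\tilde O\Big(\frac{sr_j^2E_j}n\Big)=\tilde O\Big(\frac{C^2s}n\Big).$$

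The adversarial loss is 1-Lipschitz in the supremum norm, which completes the proof. □

## B Related Work

**Stability of Adversarial Training.** The works [4, 5] identify a term in the stability bound of SGD that does not decay with $n$. The Moreau envelope methods of [1, 2] remove it. Black-box conversions of optimizers into stable algorithms are given in [24, 25] for smooth convex losses.

**Stable Learning of General Classes.** Subsampling makes any learner stable at a polynomial price [8]. Dagan and Feldman [10] remove this price for VC classes by running the exponential mechanism on a cover built from a subsample. The cover has size exponential in the VC dimension. Thm. 3.2 keeps their subsample and replaces their selection step. The refinement over scales in Thm. 3.3 is a form of chaining, which is used algorithmically in, for example, [23].

**Oracle-Efficient Perturbation.** Random linear perturbations underlie [11–14]. These works obtain stability or privacy from an optimization oracle. Their bounds have extra polynomial factors in quantities such as the dimension, the size of a separator set, the inverse grid spacing or the inverse accuracy. We use the perturbation only to condition the objective. Stability comes from the inner loop.

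**Techniques.** Inequality (A.1) is the Gaussian form of the offset complexity bound in [19]. Gaussian smoothing of an optimal value is standard; see [20]. Increasing the proximal strength in phases is related to iterative localization in private convex optimization [21]. Revealing a point under decreasing Gaussian noise is related to stochastic localization [22]. The new step is the combination of Lemmas 2.1 and 2.2, which lets a stable convexified iteration track one minimizer of an arbitrary non-convex objective.

## C Preliminaries: Stability and Training Loss

For a sample $S=(z_1,\dots,z_n)$, let $R_S(w)=\frac1n\sum_ih(w;z_i)$. An algorithm $A$ has *training loss* $1/s$ if, for every $S$,

$$\mathbb E_A\,R_S(A(S))-\inf_wR_S(w)\le1/s.$$

It has *uniform stability* $\gamma$ if, for all $S,S'$ differing in one example and all $z$,

$$\mathbb E_A\,h(A(S);z)-\mathbb E_A\,h(A(S');z)\le\gamma.$$

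In that case its expected generalization gap is at most $\gamma$ [6, 7]. For losses in $[0,1]$, a total variation bound of $\gamma$ between the output laws implies uniform stability $\gamma$. Each oracle is a fixed map from queries to answers.

## D Minimax Lower Bound

For completeness, we adapt the argument of [10] to show that Thms. 3.1–3.3 are optimal up to logarithms.

Take inputs $x\in[d]$, labels $y\in\{-1,0,1\}$, and no attack. The loss is $(1-yf(x))/2$ for $y=\pm1$, and zero for $y=0$. The class $[-1,1]^d$ satisfies the assumptions of Thm. 3.1, and those of Thm. 3.3 with $C=\sqrt d$. The class $\{\pm1\}^d$ satisfies those of Thm. 3.2.

**Theorem D.1.** *For either class and $s\ge4$, every algorithm with training loss $1/s$ has uniform stability $\gamma\ge\frac1{20}\min\{1,ds/n\}$.*

*Proof.* Draw $f^*$ uniformly from $\{\pm1\}^d$. Independently for each example, with probability $4/s$ take $(x,f^*(x))$ with $x$ uniform. Otherwise take the null example $(1,0)$. Then $R_S(f^*)=0$.

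Choose a uniform index $i$ and condition on $z_i$ being non-null. By the training guarantee, the expected loss at $z_i$ is at most $1/4$.

Now replace all examples with input $x_i$ by the null example. At most $1+4n/(sd)$ examples change in expectation. Given $x_i$, the new sample is independent of $f^*(x_i)$. So the expected loss at $z_i$ becomes $1/2$. Hence $\gamma\,(1+4n/(sd))\ge1/4$. □
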